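# The Price of Consent in General Lotto Alliances

Claude

*Autonomous unpublished manuscript*

**Abstract**—How much does an alliance lose by requiring that no member be made worse off? We study this question in the Coalitional General Lotto game, where any number of Players face one Adversary and may transfer budgets, contests, or both. Without the requirement, all of these mechanisms reach the same maximum collective payoff. With it, we show that the fraction of the maximum that can be guaranteed is exactly $0$ for contest transfers, $1/2$ for budget transfers, $3/4$ when the two are used in sequence, and $1$ when they are used simultaneously. We then study how the guarantees depend on the Players' total budget $X$, measured in units of the Adversary's budget. For budget transfers we determine the guarantee for every $X$, and for contest and sequential transfers we determine it for $X\le 2/3$ and $X>2$. The two basic mechanisms agree as $X\to0$ but diverge for strong alliances: the budget guarantee equals $1$ once $X\ge2$, while the contest guarantee decays like $1/(8X)$.

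**Index Terms**—game theory, alliance formation, General Lotto, efficiency guarantees

## I. Introduction

Allies who face a common opponent can often do better as a group by redistributing their resources or their responsibilities. However, the redistribution that is best for the group may hurt one of its members. If winnings cannot be shared afterwards, that member will refuse, and the alliance must settle for something that everyone accepts.

The *Coalitional General Lotto game* is a standard model of this situation. Several Players compete against one Adversary on disjoint sets of contests, and the Adversary divides their budget after observing any agreement among the Players. For two Players, Kovenock and Roberson [1] characterized when a *budget transfer* benefits both, and compared such transfers with those of a fully committed alliance. Later work asks whether mutually beneficial transfers survive losses [2], networked competition [3], and uncertainty [4].

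The closest work to ours is that of Shah and Marden [5], [6], who introduced *contest transfers* and *joint transfers* of budgets and contests. For two Players, they show that mutually beneficial joint transfers exist in almost every game, whereas budget and contest transfers each succeed on a smaller set. They also show that all three mechanisms attain the same maximum collective payoff when individual payoffs are ignored. These results treat the two objectives separately. They do not say how much of the maximum is available to an alliance that needs every member's consent.

To measure this, we call a transfer *harmless* if it lowers no Player's payoff. The *guarantee* of a mechanism is the fraction of the maximum collective payoff that its harmless transfers can approach in every game, a worst-case ratio in the spirit of the price of fairness [7]. We also consider *sequential transfers*, in which budget and contest transfers are made one after another and each must be harmless by itself. This mirrors the distinction between issue-by-issue and package bargaining [8]. We ask:

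**Q1:** What does each mechanism guarantee?

**Q2:** Does consent become less costly as the alliance becomes stronger?

Our answers are as follows.

**A1:** In **Theorem 1**, we show that contest, budget, sequential, and joint transfers guarantee exactly $0$, $1/2$, $3/4$, and $1$. The lower bounds hold for any number of Players, and two Players suffice to make them tight.

**A2:** In **Theorem 2**, we show that the answer is yes for budget transfers and no for contest transfers. When the Players' total budget $X$ exceeds twice the Adversary's, harmless budget transfers approach the maximum in every game, while the exact contest guarantee is of order $1/X$. **Theorem 3** traces this decay to the size of the largest Player.

Thus, mechanisms that are interchangeable for a central planner can be arbitrarily far apart for a voluntary alliance. We are not aware of earlier worst-case bounds of this kind for the model.

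## II. Model

### A. General Lotto Game

In a General Lotto game, a Player with budget $X_i$ and an Adversary with budget $a_i$ randomize their allocations over contests of total valuation $\phi_i$. Budgets must be met in expectation, and the larger allocation wins each contest. The game is constant-sum, and the Player's unique equilibrium payoff is $\phi_iL(X_i/a_i)$ [9], where

$$
L(x)\triangleq\begin{cases}x/2 & x\le1,\\ 1-\dfrac1{2x} & x>1,\end{cases}\qquad L(\infty)\triangleq1 .
$$

### B. Coalitional General Lotto Game

We use the model of [6] with $N\ge2$ Players.

**Stage 0 (Initialization):** A game is a tuple $G=(\phi_1,\dots,\phi_N,X_1,\dots,X_N)$ of positive valuations and budgets. We normalize both the Adversary's budget and $\sum_i\phi_i$ to $1$, and we write $X\triangleq\sum_iX_i$.

**Stage 1 (Alliance Formation):** The Players publicly replace $G$ by a game $\bar G$. Bars denote post-transfer quantities.

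**Definition 1** (Types of transfers). A *budget transfer* replaces the budgets by positive budgets with the same sum. A *contest transfer* does the same for the valuations. A *joint transfer* does both. The null transfer $\bar G=G$ is allowed.

**Stage 2 (Adversary Optimization):** The Adversary chooses $\bar a_1,\dots,\bar a_N\ge0$ with sum at most $1$ to minimize $\sum_i\bar\phi_iL(\bar X_i/\bar a_i)$. If there are several minimizers, they choose the lexicographically largest. None of our upper bounds depends on this convention.

**Stage 3 (Budget Allocation):** The $N$ Lotto games are played.

For any game $G$, let $a$ be the Adversary's response to $G$. Player $i$ is *attacked* if $a_i>0$. The individual and collective payoffs are

$$
U_i(G)\triangleq\phi_iL(X_i/a_i),\qquad V(G)\triangleq\sum_iU_i(G).
$$

The Adversary can always choose $a_i=X_i/X$, so $V(G)\le L(X)$. If $\phi_i=X_i/X$ for all $i$, this choice equalizes the Adversary's marginal payoffs and is optimal. Hence every type of transfer can reach the maximum collective payoff $L(X)$, as shown for $N=2$ in [6]. We define the *efficiency* of a game as

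$$
e(G)\triangleq V(G)/L(X).
$$

## III. Results

We first compare the mechanisms over all games (Q1), and then over games with a fixed total budget (Q2).

### A. Guarantees of Harmless Alliances

**Definition 2** (Harmless transfers). A transfer is *harmless* if $U_i(\bar G)\ge U_i(G)$ for all $i$, and *mutually beneficial* if all of these inequalities are strict. A harmless *sequential transfer* is a finite sequence of budget transfers and contest transfers, each harmless relative to the game just before it.

We use weak inequalities because a Player who is not attacked already wins all of their contests. Requiring strict gains would let such a Player veto every budget transfer, including those that cost them nothing.

**Definition 3** (Guarantees). For a given mechanism, let

$$
\rho(X)\triangleq\inf_G\ \sup_{\bar G}\ e(\bar G),\qquad \rho\triangleq\inf_{X>0}\rho(X).
$$

Here $G$ ranges over games with any number of Players and total budget $X$, and $\bar G$ ranges over the outcomes of the mechanism's harmless transfers from $G$. The superscripts $\nu$, $\tau$, $\mathrm{seq}$, and $\tau,\nu$ denote contest, budget, sequential, and joint transfers.

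**Theorem 1** (Hierarchy of mechanisms).

$$
\rho^{\nu}=0,\qquad\rho^{\tau}=\tfrac12,\qquad\rho^{\mathrm{seq}}=\tfrac34,\qquad\rho^{\tau,\nu}=1 .
$$

*The values are the same if only two-Player games are considered. Moreover, in every game, one harmless budget transfer followed by one harmless contest transfer reaches efficiency at least $3/4$.*

*Proof.* See Appendix B. ∎

Contest transfers guarantee nothing alone, yet a single one halves the worst-case loss of budget transfers. Further rounds do not improve the guarantee. To secure the last quarter, the Players must be able to offset a loss on one issue by a gain on the other.

It is shown in [6] that some games admit mutually beneficial joint transfers but no mutually beneficial transfer of either basic type. Our proof bounds how much is at stake in these games, provided that everyone is attacked.

**Corollary 1.** *Suppose that the ratios $\phi_i/X_i$ are distinct and every Player is attacked. If $e(G)<3/4$, then $G$ has a mutually beneficial budget transfer or a mutually beneficial contest transfer. The constant $3/4$ cannot be increased.*

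*Proof.* See Appendix B. ∎

### B. Weak and Strong Alliances

**Theorem 2** (Dependence on total budget). *The guarantees are as follows, whether $N$ is arbitrary or $N=2$.*

| | $0<X\le\frac23$ | $\frac23<X\le2$ | $X>2$ |
|---|:-:|:-:|:-:|
| $\rho^{\nu}(X)$ | $\dfrac12$ | between $\dfrac1{12}$ and $\dfrac12$ | $\dfrac{X\left(X-\sqrt{X^2-1}\right)}{4X-2}$ |
| $\rho^{\tau}(X)$ | $\dfrac1{2-X}$ | $\dfrac{X(1+X)}{(4+X^2)L(X)}$ | $1$ |
| $\rho^{\mathrm{seq}}(X)$ | $\dfrac34$ | between $\rho^\tau(X)$ and $1$ | $1$ |
| $\rho^{\tau,\nu}(X)$ | $1$ | $1$ | $1$ |

*Proof.* See Appendix B. ∎

Two entries in the middle column are only bounds, and we have not determined their exact values. The budget guarantee is $3/4$ at $X=2/3$, $4/5$ at $X=1$, and $1$ from $X=2$ onward. For two Players, this last value is close in spirit to the comparison with committed alliances in [1]. In contrast, the contest guarantee is below $0.09$ for every $X>2$ and is asymptotic to $1/(8X)$.

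For an example, take $G=(0.99,\,0.01,\,0.1,\,2.9)$, whose efficiency is about $7\%$. Player 2 can donate $2.86$ units of budget and remain unattacked, which raises the efficiency above $99.9\%$. However, the only harmless contest transfer is the null one. Player 1 gains from ceding contests only if this draws the Adversary away, and Player 2 is so well defended that Player 1 would have to cede too much.

This suggests that the obstacle is the size of an individual Player rather than that of the alliance. Our last result confirms this.

**Theorem 3** (Dependence on the largest Player). *Let $M\ge2$. Over all games in which $X_i\le M$ for every $i$, with any number of Players and any total budget, the guarantee of contest transfers is exactly $1/(8M)$.*

*Proof.* See Appendix C. ∎

## IV. Conclusion

We have compared alliance mechanisms by the collective payoff that they can deliver without harming any member. Their worst-case guarantees form a strict hierarchy, and the gap between budget and contest transfers is widest for strong alliances. An alliance that must choose one basic mechanism on worst-case grounds should share resources, and one that can use both should negotiate them together.

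The exact contest and sequential guarantees for intermediate budgets remain open. It would also be useful to know how the hierarchy changes under the losses of [2] or the uncertainty of [4].

## Appendix

### A. Adversary's Best Response

The following is the multiplier form of the best response derived for two Players in [1].

**Lemma 1.** *There is a unique $\mu>0$ such that the Adversary's best responses are exactly the allocations with $\sum_ia_i=1$ that satisfy the following.*

- *If $\phi_i>\mu X_i$ (Player $i$ is **exposed**), then $a_i=\sqrt{\phi_iX_i/\mu}>X_i$ and $U_i=\frac12\mu a_i=\frac12\sqrt{\mu\phi_iX_i}$.*
- *If $\phi_i=\mu X_i$ (Player $i$ is **marginal**), then $0\le a_i\le X_i$ and $U_i=\phi_i-\frac12\mu a_i$.*
- *If $\phi_i<\mu X_i$ (Player $i$ is **safe**), then $a_i=0$ and $U_i=\phi_i$.*

*No other $\mu>0$ admits such an allocation.*

*Proof.* The Adversary's payoff in game $i$ is concave in $a_i$, with positive derivative $\frac12\phi_i\min\{1/X_i,X_i/a_i^2\}$. Hence $a$ is optimal if and only if it sums to $1$ and, for some $\mu>0$,

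$$
\phi_i\min\{1/X_i,\ X_i/a_i^2\}\le\mu,\quad\text{with equality if }a_i>0. \tag{1}
$$

This gives the three cases. Lowering $\mu$ strictly raises the allocation against every attacked Player, so $\mu$ is unique. ∎

The tie-breaking convention therefore fills the marginal Players in increasing order of index.

In all three cases, $U_i\ge\mu a_i/2$ and $a_i\le\sqrt{\phi_iX_i/\mu}$. Summing both inequalities and applying Cauchy–Schwarz to the second gives

$$
\mu\le2V\qquad\text{and}\qquad\mu\le X. \tag{2}
$$

Finally, let $z_i\triangleq2U_i/X_i$. If $a_i\ge X_i$, and in particular if Player $i$ is exposed, then

$$
z_i\ge\mu,\qquad X_iz_i=\mu a_i,\qquad X_iz_i^2=\mu\phi_i,\qquad \phi_i=a_iz_i. \tag{3}
$$

If Player $i$ is not exposed, then $z_i\le2\mu$ and $U_i\ge\phi_i/2$.

### B. Proof of Theorems 1 and 2

We prove lower and upper bounds for each mechanism in turn, and collect them at the end.

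#### 1) Budget transfers

We describe each Player by a single parameter $\theta>0$, using the functions below.

| | $y(\theta)$ | $b(\theta)$ | $d(\theta)\triangleq y(\theta)-Xb(\theta)$ |
|---|:-:|:-:|:-:|
| $0<\theta<1$ (exposed) | $\theta^2$ | $\theta$ | $\theta^2-X\theta$ |
| $1\le\theta\le2$ (marginal) | $1$ | $2-\theta$ | $1-X(2-\theta)$ |
| $\theta>2$ (safe) | $\theta-1$ | $0$ | $\theta-1$ |

By Lemma 1, Player $i$ has a unique *position* $\theta_i$ with $\mu X_i=\phi_iy(\theta_i)$ and $\mu a_i=\phi_ib(\theta_i)$. The positions satisfy

$$
U_i=\tfrac12\phi_i\min\{\theta_i,2\}\qquad\text{and}\qquad\sum_i\phi_id(\theta_i)=0. \tag{4}
$$

The function $d$ is continuous. It strictly decreases up to $\min\{X/2,1\}$ and strictly increases afterwards.

Conversely, suppose that positions $\bar\theta_i>0$ satisfy $\sum_i\phi_id(\bar\theta_i)=0$. Define

$$
\bar\mu=\frac1X\sum_i\phi_iy(\bar\theta_i),\qquad \bar X_i=\frac{\phi_iy(\bar\theta_i)}{\bar\mu},\qquad \bar a_i=\frac{\phi_ib(\bar\theta_i)}{\bar\mu}.
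$$

The budgets sum to $X$ and the allocations sum to $1$, so this is a budget transfer together with a best response. It is the selected best response if the positions are *orderly*, meaning that those in $[1,2]$, listed by index, have the form $1,\dots,1,\theta,2,\dots,2$. Any part of this list may be empty. The positions of a game are always orderly.

For the next two lemmas, fix $\varepsilon\in(0,1)$, with $\varepsilon\le1-X/2$ if $X<2$, and let $s\triangleq\min\{X/2,1-\varepsilon\}$.

**Lemma 2.** *Every game has a harmless budget transfer after which all positions lie in $[s,2+\varepsilon]$. It can be chosen mutually beneficial if the ratios $\phi_i/X_i$ are distinct, every Player is attacked, and some $\theta_i<s$.*

*Proof.* Move each position to the nearest point of $[s,2+\varepsilon]$. This lowers no payoff in (4), raises no value of $d$, and preserves orderliness. Thus the sum $\sum_i\phi_id(\theta_i)$ is now at most $0$.

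Next, raise the positions continuously to $2+\varepsilon$, one at a time. Begin with those in $[1,2]$, in decreasing order of index. Once these have left $[1,2]$, at most one position lies there at any time, so the positions remain orderly throughout. The sum would end at $1+\varepsilon$, so we can stop when it equals $0$.

Under the additional assumptions, at most one Player is marginal, all positions are below $2$, and the first step makes the sum strictly negative. We may then raise every position slightly before the second step, which strictly raises every payoff. ∎

For two attacked Players with distinct ratios, the condition that some $\theta_i<\min\{X/2,1\}$ is the criterion of [1] for a mutually beneficial budget transfer. To turn positions into a payoff bound, define

$$
v(X)\triangleq\begin{cases}\dfrac{X}{4-2X}& X\le\frac23,\\[2mm] \dfrac{X(1+X)}{4+X^2}&\frac23\le X\le2,\\[2mm] L(X)&X\ge2.\end{cases}
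$$

**Lemma 3.** *If all positions lie in $[s,2+\varepsilon]$, then $V\ge v(X)-\varepsilon$.*

*Proof.* First let $X<2$, so that $s=X/2$ and $d(s)=-X^2/4$. The chords of $d$ from $s$ to $1$ and from $s$ to $2$ have slopes

$$
1-\frac X2\qquad\text{and}\qquad\frac{4+X^2}{8-2X}.
$$

The first is at least the second exactly when $X\le2/3$. Let $\kappa\ge1/2$ be the larger slope. The corresponding line vanishes at $X/2+X^2/(4\kappa)=2v(X)$.

This line lies on or above $d$ at $s$, $1$, and $2$. Since $d$ is convex on $[s,1]$ and affine on $[1,2]$, it does so on all of $[s,2]$. Hence

$$
d(\theta)\le\kappa\big(\min\{\theta,2\}-2v(X)\big)+\varepsilon\quad\text{on }[s,2+\varepsilon].
$$

By (4), $0\le2\kappa(V-v(X))+\varepsilon$, which proves the claim.

Now let $X\ge2$, and consider $d(\theta)-X(\min\{\theta,2\}-2L(X))$. This equals $\theta^2-1+2X(1-\theta)$ on $[1-\varepsilon,1]$, equals $0$ on $[1,2]$, and equals $\theta-2$ on $[2,2+\varepsilon]$. It is therefore at most $2X\varepsilon$, and (4) gives $V\ge L(X)-\varepsilon$. ∎

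**Lemma 4.** *Let $X<2$. If all positions lie in $[X/2,2]$, then the only harmless budget transfer is null. Some two-Player game of this kind has $V=v(X)$.*

*Proof.* A harmless transfer has $\bar\theta_i\ge\theta_i$ for all $i$. Both sets of positions satisfy (4), and $d$ strictly increases on $[X/2,\infty)$, so $\bar\theta=\theta$. The positions determine the budgets.

For the example, take $\theta_1=X/2$. Take $\theta_2=1$ if $X\le2/3$ and $\theta_2=2$ otherwise. Since $d(\theta_1)<0<d(\theta_2)$, there are positive valuations with sum $1$ for which $\sum_i\phi_id(\theta_i)=0$, and these define a game. Both points $(\theta_i,d(\theta_i))$ lie on the line in the proof of Lemma 3, so $V=v(X)$. ∎

#### 2) Contest transfers

The lower bounds in this part rest on one construction.

**Lemma 5.** *Suppose that $k>0$ and $\beta_i\ge\max\{z_i,k\}$ satisfy*

$$
\sum_iX_i\beta_i^2<k\le\sum_iX_i\beta_i. \tag{5}
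$$

*Then there is a mutually beneficial contest transfer with $\bar V>\frac12\sum_iX_i\beta_i$.*

*Proof.* Choose $\bar\phi_i>X_i\beta_i^2/k$ with sum $1$. If $\bar\mu<k$, then every Player is exposed and $\sum_i\bar a_i>\sum_iX_i\beta_i/k\ge1$, which is impossible. Hence $\bar\mu\ge k$, and

$$
\bar U_i\ge\tfrac12\min\Big\{\sqrt{\bar\mu\bar\phi_iX_i},\ \bar\phi_i\Big\}>\tfrac12X_i\beta_i\ge U_i .\qquad∎
$$

**Lemma 6.** *Let $X\le2/3$, and write $e=e(G)$.*

*a) If $e<1/2$, some mutually beneficial contest transfer has efficiency above $1/2$.*

*b) If $e<3/4$ and every $z_i<3/2$, some mutually beneficial contest transfer has efficiency above $3/4$.*

*Proof.* Let $\mathbb E$ denote the average over Players with weights $X_i/X$, so that $e=\mathbb Ez$. We first claim that

$$
X_iz_i^2-\mu\phi_i\le X_iz_i-\mu a_i\quad\text{for every }i.
$$

By (2), $\mu\le2/3$. We check each type of Player.

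- For an exposed Player, both sides vanish.
- For a marginal Player with $t=a_i/X_i$, the two sides are $\mu^2X_i(1-t)(3-t)$ and $2\mu X_i(1-t)$.
- For a safe Player, the left side is at most $3\mu\phi_i$ and the right side is $2\phi_i$.

The claim follows. Summing it and using $\sum_i\phi_i=\sum_ia_i$ yields

$$
\mathbb E[z^2-z]\le0. \tag{6}
$$

For $c\ge1/2$, let $\beta_i=\max\{z_i,c\}$ and $m(c)=\mathbb E\beta$. Suppose that

$$
m(c)\le\tfrac32c\qquad\text{and}\qquad\mathbb E[\beta^2-\beta]<0. \tag{7}
$$

Then Lemma 5 applies with $k=Xm(c)\le c$ and gives efficiency above $m(c)\ge1/2$. It remains to choose $c$ satisfying (7), with $m(c)\ge3/4$ for part b).

*Case 1: $m(1/2)\le3/4$.* For a), take $c=1/2$. The function $t^2-t$ has its unique minimum at $1/2$, and some $z_i<1/2$. Hence (6) implies (7).

For b), choose $c\in[1/2,3/4]$ with $m(c)=3/4$. All $\beta_i$ lie in $[1/2,3/2)$, and not all equal $1/2$. Therefore

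$$
\mathbb E[\beta^2-\beta]=\mathbb E\big[(\beta-\tfrac12)(\beta-\tfrac32)\big]<0 .
$$

*Case 2: $m(1/2)>3/4$.* Since $m$ is continuous and $m(c)\le e+c$, there is $c\in(1/2,2e]$ with $m(c)=3c/2>3/4$. Let

$$
\Delta\triangleq\mathbb E[\beta-z]=\tfrac32c-e>0,
$$

and let $\pi>0$ be the total weight of the Players with $z_i<c$. By Cauchy–Schwarz,

$$
\mathbb E[\beta^2-\beta]-\mathbb E[z^2-z]=(2c-1)\Delta-\mathbb E[(\beta-z)^2]\le(2c-1)\Delta-\frac{\Delta^2}{\pi}.
$$

By (6), it suffices to show that $\Delta>\pi(2c-1)$. For a), we have $c\le2e<1$, so $\Delta>(3c-1)/2>2c-1$. For b), we have $z_i<3/2<3c$, so

$$
\tfrac32c=m(c)\le\pi c+3c(1-\pi).
$$

This gives $\pi\le3/4$, while $e<3/4$ gives $\Delta>\frac34(2c-1)$. ∎

For the remaining bounds, let $q\triangleq\min\{X,1/X\}$. For $X>2$, let $x\triangleq\frac12\big(X-\sqrt{X^2-1}\big)$, which satisfies $4x(X-x)=1$ and $x<1/7$.

**Lemma 7.** *Every game has a harmless contest transfer with $\bar V\ge q/8$. If $X>2$, it has one with $\bar V\ge x/2$.*

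*Proof.* In each statement we may assume that the null transfer falls short.

First let $V<q/8$, so that $\mu<q/4$. Take $k=q/2$, $c=1/(2\max\{X,1\})\ge k$, and $\beta_i=\max\{z_i,c\}$. Only exposed Players can have $z_i>c$. By (3),

$$
\sum_iX_i\beta_i^2\le\mu+Xc^2<k\le Xc\le\sum_iX_i\beta_i,
$$

and Lemma 5 gives $\bar V>q/4$.

Now let $X>2$ and $V<x/2$, so that $\mu<x$. Take $k=2x$ and $\beta_i=\max\{z_i,k\}$. Define the increasing function

$$
T(t)\triangleq(1+k^2)t-2k^2 .
$$

It satisfies $T(t)\ge t-k^2/t$ for all $t>0$, and $T(x)=4x^2(X-2)>0$. We claim that

$$
X_i(\beta_i^2-k^2)\le\mu\Big[(1+k^2)\big(\phi_i+(x-\mu)a_i\big)-2k^2a_i\Big]. \tag{8}
$$

For an exposed Player, (3) shows that the left side is $\mu a_i\max\{z_i-k^2/z_i,0\}$ and the right side is $\mu a_iT(z_i+x-\mu)$. Since $z_i+x-\mu\ge\max\{z_i,x\}$, (8) holds. For any other Player, $z_i\le2\mu<k$, so the left side is zero. Also $\phi_i\ge\mu a_i$, so the right side is at least $\mu a_iT(x)\ge0$.

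Summing (8) and using $\mu(1+k^2)<1-k^2$, we obtain

$$
\sum_iX_i\beta_i^2\le k^2X+\mu(1-k^2)+\mu(1+k^2)(x-\mu)<k^2X+x(1-k^2)=k .
$$

Since $\sum_iX_i\beta_i\ge kX>k$, Lemma 5 gives $\bar V>x/2$. ∎

The next two lemmas supply the upper bounds.

**Lemma 8.** *Fix any $X>0$. The supremum of the efficiencies reachable by harmless contest transfers from $(\frac12,\frac12,\varepsilon,X-\varepsilon)$ tends to $1/2$ as $\varepsilon\to0$.*

*Proof.* Consider any sequence of games $(\phi_1,1-\phi_1,\varepsilon,X-\varepsilon)$ with $\varepsilon\to0$ and $\phi_1\to p\in[0,1]$. Player 2 receives at least $\phi_2L(X_2)$, and the Adversary could choose $a=(\sqrt\varepsilon,1-\sqrt\varepsilon)$. Hence $V\to(1-p)L(X)$.

Next, $\mu\to q(1-p)$. If $p=1$, this follows from (2). If $p<1$, then (1) for Player 2 keeps $\mu$ away from zero. Thus $a_1\le\sqrt{\varepsilon/\mu}\to0$, and the equality in (1) for Player 2 gives the limit.

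By Lemma 1, $U_1$ differs from $\frac12\sqrt{\mu\phi_1\varepsilon}$ by at most $\mu\varepsilon$. Therefore

$$
U_1/\sqrt\varepsilon\ \to\ \tfrac12\sqrt{q\,p(1-p)} .
$$

The initial games have $p=1/2$, which uniquely maximizes this limit. Along any sequence of harmless transfers, every limit point of $\bar\phi_1$ must then equal $1/2$, so $\bar V\to L(X)/2$. ∎

**Lemma 9.** *Let $X_1<1<M$, $4MX_1>1$, and $M+X_1>2$. Give Player 1 the budget $X_1$ and valuation $1-\delta$. Give every other Player the budget $M$ and valuation $\delta/(N-1)$. For small $\delta>0$, the only harmless contest transfer is null, and $V=(1-\delta)X_1/2+\delta$.*

*Proof.* For small $\delta$, Lemma 1 holds with $\mu=(1-\delta)X_1$ and $a_1=1$. Thus $U_1=(1-\delta)X_1/2$, and $U_j=\phi_j$ for $j\ne1$. A harmless transfer with $\bar a_1=1$ cannot lower any valuation, so it is null.

Suppose instead that some $j\neq1$ is attacked after the transfer. Since $\bar a_j\le1<M$, Player $j$ is marginal, and $\bar\mu\le(1-\bar\phi_1)/M$. If Player 1 is exposed, then

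$$
\bar U_1\le\tfrac12\sqrt{\bar\phi_1(1-\bar\phi_1)X_1/M}\le\tfrac14\sqrt{X_1/M}.
$$

Otherwise $\bar\phi_1\le\bar\mu X_1$, which gives $\bar U_1\le\bar\phi_1\le X_1/(M+X_1)$. Both bounds are independent of $\delta$ and strictly below $X_1/2$. Hence Player 1 is harmed when $\delta$ is small. ∎

#### 3) Sequential transfers

The budget transfer of Lemma 2 creates the condition needed in Lemma 6b).

**Lemma 10.** *Suppose that $X\le2/3$, all positions are at least $X/2$, and $e(G)<3/4$. Then some mutually beneficial contest transfer has efficiency above $3/4$.*

*Proof.* By (2) and (3), an exposed Player has

$$
z_i=\mu/\theta_i\le4V/X=2e(G)<3/2 .
$$

Any other Player has $z_i\le2\mu\le4/3$. Thus Lemma 6b) applies. ∎

**Lemma 11.** *For $X\le2/3$, the game $(\frac34,\frac14,\frac X4,\frac{3X}4)$ has efficiency $3/4$, and its only harmless budget or contest transfer is null.*

*Proof.* Here $\mu=3X/4$ and $a_1=a_2=1/2$. It follows that

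$$
U_1=U_2=\tfrac{3X}{16},\qquad\theta=\big(\tfrac X2,\tfrac{3X}2\big),\qquad z=\big(\tfrac32,\tfrac12\big).
$$

The efficiency is $3/4$, and Lemma 4 covers budget transfers.

After a harmless contest transfer, $\bar z_1\ge3/2>2\bar\mu$ by (2), so Player 1 is exposed. Suppose first that $\bar a_2\ge X_2$. Then (3) applies to both Players before and after the transfer, so

$$
\sum_iX_i(\bar z_i^2-\bar z_i)=0=\sum_iX_i(z_i^2-z_i).
$$

Since $\bar z_i\ge z_i$ and $t^2-t$ strictly increases on $[1/2,\infty)$, we have $\bar z=z$. By (3), $\bar\mu=\sum_iX_iz_i=\mu$ and $\bar\phi=\phi$.

Suppose instead that $\bar a_2<X_2$, so that $\bar a_1>\alpha\triangleq1-3X/4\ge1/2$. Since $\bar a_1\bar z_1=\bar\phi_1<1$, we have $\bar a_1<2/3$. Player 2 is therefore attacked, and hence marginal. By (3),

$$
1=\bar\phi_1+\bar\mu X_2=\bar z_1\Big(\bar a_1+\frac{X_1X_2}{\bar a_1}\Big).
$$

However, $X_1X_2=(1-\alpha)^2/3<\alpha^2$, so

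$$
\bar a_1+\frac{X_1X_2}{\bar a_1}>\alpha+\frac{(1-\alpha)^2}{3\alpha}=\frac23+\frac{(2\alpha-1)^2}{3\alpha}\ge\frac23 .
$$

This contradicts $\bar z_1\ge3/2$. ∎

#### 4) Joint transfers

**Lemma 12.** *Any positive payoffs with sum $L(X)$ are produced by some joint transfer.*

*Proof.* Take $\bar\phi_i=w_i$ and $\bar X_i=Xw_i$, where the $w_i>0$ sum to $1$. If $X\le1$, then $\bar a_i=w_i$ and $\bar U_i=w_iL(X)$, which proves the claim.

If $X>1$, all Players are marginal with $\bar\mu=1/X$. The first $j$ Players together receive $H(w_1+\dots+w_j)$, where

$$
H(w)=w-\tfrac12\min\{w,1/X\}.
$$

Since $H$ is an increasing bijection from $[0,1]$ to $[0,L(X)]$, we can match every partial sum of the desired payoffs. ∎

#### 5) Establishing the statements

*Theorem 2.* Lemmas 2–4 give $\rho^\tau(X)=v(X)/L(X)$. Lemma 12, applied to the payoffs $U_i(G)/e(G)$, gives $\rho^{\tau,\nu}(X)=1$.

For contest transfers, Lemma 8 gives $\rho^\nu(X)\le1/2$ for all $X$, and Lemma 6a) gives equality for $X\le2/3$. Lemma 7 gives $\rho^\nu(X)\ge q/(8L(X))$, which is at least $1/12$ for $X\le2$. For $X>2$, it gives $\rho^\nu(X)\ge x/(2L(X))$, which is the stated expression. Lemma 9 matches this with $N=2$ and $M=X-X_1$, by letting $\delta\to0$ and then $X_1\downarrow x$.

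For sequential transfers with $X\le2/3$, Lemma 2 followed if necessary by Lemma 10 reaches efficiency $3/4$. Lemma 11 shows that no sequence guarantees more. The other entries follow from $\rho^{\mathrm{seq}}(X)\ge\rho^\tau(X)$. All of the upper bounds used only two Players.

*Theorem 1.* For $2/3<X<2$, the inequality $L(X)\le X/2$ gives

$$
\rho^\tau(X)-\frac34\ge\frac{2(1+X)}{4+X^2}-\frac34=\frac{(3X-2)(2-X)}{4(4+X^2)}>0. \tag{9}
$$

Thus a budget transfer alone exceeds $3/4$ whenever $X>2/3$. For $X\le2/3$, the two steps above suffice. The four values follow from Theorem 2 by taking infima over $X$.

*Corollary 1.* If some $\theta_i<\min\{X/2,1\}$, apply the second part of Lemma 2 with small $\varepsilon$. Otherwise, all positions lie in $[\min\{X/2,1\},2)$, so Lemma 3 applies to $G$ itself for all small $\varepsilon$. Then $\rho^\tau(X)\le e(G)<3/4$, which forces $X<2/3$ by Theorem 2 and (9), and Lemma 10 applies. Lemma 11 shows that the constant is sharp. ∎

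### C. Proof of Theorem 3

For the upper bound, use Lemma 9 with $\delta\to0$, $X_1\downarrow1/(4M)$, and $N\to\infty$. Then $V\to1/(8M)$ and $L(X)\to1$.

For the lower bound, first suppose that $X\le M$. Lemma 7 gives efficiency at least $q/(8L(X))\ge1/(8M)$. Since $e(G)\ge V$, it remains to treat games with $X>M$ and $V<1/(8M)$.

Exposed Players have $X_i<a_i$, so the other Players hold more than $X-1>1$ in total. Choose a set $S$ of them whose total budget lies in $[1,M]$. If one has budget at least $1$, that Player suffices. Otherwise, add Players until the total first reaches $1$, at which point it is below $2$.

Let $\sigma\triangleq V-\mu/2=\sum_i(U_i-\mu a_i/2)$, which is a sum of nonnegative terms, and let $k=(1-\sigma)/(2M)$. Since $4M\mu+\sigma\le8MV<1$, we have $k>2\mu$. Set

$$
\bar\phi_i=\begin{cases}kX_i&i\in S,\\ \phi_i/2& i\text{ is exposed},\\ U_i&\text{otherwise.}\end{cases}
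$$

Every Player who is not exposed satisfies $U_i=\frac12\phi_i+\frac12(U_i-\mu a_i/2)$. Hence $\sum_i\bar\phi_i\le kM+\frac12+\frac\sigma2=1$. Increase $k$ until the sum equals $1$.

If $\bar\mu<k$, the Players in $S$ would all be exposed and would absorb more than the Adversary's budget. Thus $\bar\mu\ge k>2\mu$. We now check each group.

- A Player in $S$ is not exposed after the transfer, and receives at least $kX_i/2>\mu X_i\ge U_i$.
- A formerly exposed Player receives $\phi_i/2>U_i$ if now safe. Otherwise, they receive at least $\frac12\sqrt{\bar\mu\phi_iX_i/2}>U_i$.
- Every other Player has $\bar\phi_i\le\mu X_i<\bar\mu X_i$, so they are safe and receive exactly $U_i$.

The transfer is therefore harmless. The Players in $S$ alone receive at least $k/2\ge(1-\sigma)/(4M)>1/(8M)$, which completes the proof. ∎

## References

[1] D. Kovenock and B. Roberson, "Coalitional Colonel Blotto games with application to the economics of alliances," *Journal of Public Economic Theory*, vol. 14, no. 4, pp. 653–676, 2012.

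[2] V. Shah, K. Paarporn, and J. R. Marden, "Inefficient alliance formation in coalitional Blotto games," *IEEE Control Systems Letters*, 2024.

[3] G. Díaz-García, F. Bullo, and J. R. Marden, "Strategic coalitions in networked contest games," arXiv:2408.00883, 2024.

[4] E. Hakobyan, V. Shah, and J. R. Marden, "Forming alliances in the fog of war: A General Lotto perspective," arXiv:2610.00608, 2026.

[5] V. Shah and J. R. Marden, "Battlefield transfers in coalitional Blotto games," in *Proc. 23rd International Conference on Autonomous Agents and Multiagent Systems*, pp. 1710–1717, 2024.

[6] V. Shah and J. R. Marden, "Alliance mechanisms in General Lotto games," arXiv:2601.21319, 2026.

[7] D. Bertsimas, V. F. Farias, and N. Trichakis, "The price of fairness," *Operations Research*, vol. 59, no. 1, pp. 17–31, 2011.

[8] C. Fershtman, "The importance of the agenda in bargaining," *Games and Economic Behavior*, vol. 2, no. 3, pp. 224–238, 1990.

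[9] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, pp. 997–1032, 2021.
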